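\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Spectral clustering error via self-avoiding paths for multi-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Weng and Feng stated an exact limit for the mis-clustering error of spectral
clustering in balanced multi-layer planted partition models. We replace their random matrix
analysis by a short argument, in which the informative eigenvectors are written as sums over
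self-avoiding paths. Their theorem also needs a regular simplex to be the global optimum of
$k$-means for the limiting Gaussian mixture, and their proof checks only that it is
stationary. We prove optimality, and hence the error formula, for two communities, for any
number of communities at large signal-to-noise ratio, and for all parameters when the
centers are required to be equidistant from the sample mean. We do not reach the full
statement: unrestricted $k$-means with three or more communities and a smaller
signal-to-noise ratio remains unsettled. We show that the full statement would imply a
conjecture of Tarpey on Gaussian quantizers, which is open for four or more points.
\end{abstract}

\noindent{\it Keywords:} Community Detection; Gaussian Maxima; $k$-means; Mis-clustering
Error; Self-avoiding Paths; Spectral Clustering

\section{Introduction}

Spectral clustering finds communities in a network by applying $k$-means to the rows of a
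matrix of leading eigenvectors. For a network with several layers, one can first take a
convex combination of the adjacency matrices. Theorem 1 of \citet{hwf} gives the limiting
error of this procedure at a bounded signal-to-noise ratio (SNR), and is the basis of their
rules for weighting the layers. A proof has two tasks. It must show that the rows follow a
Gaussian mixture in the limit, and it must find the optimal $k$-means centers of that mixture.

For the first task, \citet{hwf} use resolvents and leave-out arguments. Related Gaussian
limits have been derived from rotational invariance \citep{lcc} and, for rank-one spikes with
dense noise, from local laws and a Lindeberg comparison \citep{ck}. Our approach combines
older tools. Self-avoiding paths were used for community detection by \citet{massoulie} and
\citet{hs}. Their Chebyshev recursion is familiar from non-backtracking walks \citep{sodin}.
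Gaussian limits for sums over trees appear in the analysis of iterative algorithms
\citep{blm,jp}. Outliers have also been treated by combining a norm bound with polynomials
of fixed degree \citep{au,ghlz}.

The second task is a problem of optimal quantization. \citet{tarpey} conjectured that a
regular simplex gives the best $K$ centers for the standard Gaussian in $\R^{K-1}$. The case
$K=3$ was proved recently, with computer assistance, by \citet{gl}, and we know of no proof
for $K\ge4$. For centers of equal norm the question is the simplex mean width conjecture,
proved by \citet{mulgund}; see also \citet{jltw}. These results concern a single Gaussian.

This paper makes two contributions. The first is a short proof of the Gaussian mixture limit
for all parameters, whose only input from random matrix theory is a spectral norm bound.
The second concerns $k$-means. We identify a gap in the original proof and close it for $K=2$
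and for large SNR. We also extend Mulgund's comparison to the mixture, which settles all
parameters for centers of equal norm. \emph{For unrestricted $k$-means with $K\ge3$ and SNR
below a constant $\tau_0(K)$, our result is conditional.} The condition is part of what the
original proof takes for granted, as explained in Remark \ref{rem:gap}.

\section{Spectral clustering after layer aggregation}

\subsection{Definitions and problem statement}

\begin{definition}[Balanced Multi-layer Planted Partition Model, MPPM]
Fix $K\ge2$ and $L\ge1$. The labels $c_1,\dots,c_n$ are independent and uniform on
$[K]=\{1,\dots,K\}$. Given the labels, the entries $A^{(\ell)}_{ij}=A^{(\ell)}_{ji}$, for
$i\le j$ and $\ell\in[L]$, are independent Bernoulli variables with mean $p_n^{(\ell)}$ if
$c_i=c_j$ and mean $q_n^{(\ell)}<p_n^{(\ell)}$ otherwise.
\end{definition}

Fix weights $w_\ell\ge0$ with sum one, and put $A=\sum_\ell w_\ell A^{(\ell)}$. Let the
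columns of $U\in\R^{n\times K}$ be orthonormal eigenvectors for the $K$ eigenvalues of $A$
of largest magnitude. Write $U_i$ for the rows of $U$ and $\bar U$ for their average.

\begin{definition}[$k$-means]
\emph{Ordinary $k$-means} chooses a global minimizer $(\xi_1,\dots,\xi_K)$ of
$\sum_i\min_k\|U_i-\xi_k\|^2$. \emph{Equal-radius $k$-means} minimizes the same sum subject to
$\|\xi_1-\bar U\|=\dots=\|\xi_K-\bar U\|$. In both cases $\hat c_i$ is the index of a center
nearest to $U_i$.
\end{definition}

The mis-clustering error is $r(\hat c)=\min_\delta n^{-1}\sum_i1(\delta(\hat c_i)\ne c_i)$,
where $\delta$ runs over the permutations of $[K]$.

\subsection{Asymptotic mis-clustering error under balanced MPPM}

Define
\[
v_p=\sum_\ell w_\ell^2p_n^{(\ell)}(1-p_n^{(\ell)}),\quad
v_q=\sum_\ell w_\ell^2q_n^{(\ell)}(1-q_n^{(\ell)}),\quad
\tau_n=\frac{n\big[\sum_\ell w_\ell(p_n^{(\ell)}-q_n^{(\ell)})\big]^2}{v_p+(K-1)v_q}.
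\]
We assume throughout that
\begin{equation}\label{cond}
\frac{n[v_p+(K-1)v_q]}{\log n}\to\infty,\qquad \frac{v_p}{v_q}\to1,\qquad
\tau_n\to\tau\in(K,\infty).
\end{equation}
These are the conditions of \citet{hwf}, except that they require $n[v_p+(K-1)v_q]$ to be at
least of order $\log^4n$. (They phrase this with a limit superior, but use it for all large $n$.)

Let $\cH=\{y\in\R^K:\sum_ky_k=0\}$, $\nu_k=e_k-1_K/K\in\cH$ and $m=\sqrt{\tau-K}$. Let $C$ be
uniform on $[K]$ and let $Z$ be an independent standard Gaussian vector in $\cH$. The limiting
mixture and its $k$-means objective are
\[
Y=m\nu_C+Z,\qquad D(\xi)=E\min_k\|Y-\xi_k\|^2,\qquad \xi_1,\dots,\xi_K\in\R^K.
\]
Put $\lambda=\frac K{K-1}E\max_kY_k$. By \emph{the simplex} we mean
$(\lambda\nu_1,\dots,\lambda\nu_K)$, in any order.

\begin{theorem}\label{thm}
Let $a\sim\mathcal N(\sqrt{\tau-K}\,1_{K-1},\,I_{K-1}+J_{K-1})$, where $J_{K-1}$ is the matrix
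of ones. The function $\cE(\tau)=1-\pr(a_i\ge0,\ i=1,\dots,K-1)$ is strictly decreasing on
$(K,\infty)$. Under \eqref{cond},
\begin{equation}\label{limit}
E[r(\hat c)]\to\cE(\tau)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] ordinary $k$-means, with $K=2$ and any $\tau>2$;
\item[(b)] ordinary $k$-means, with $K\ge3$ and $\tau\ge\tau_0(K)$, a finite constant;
\item[(c)] equal-radius $k$-means, with any $K$ and any $\tau>K$;
\item[(d)] ordinary $k$-means, with any $K$ and $\tau>K$ for which every minimizer of $D$ has
centers of equal norm.
\end{enumerate}
Conversely, if \eqref{limit} holds for ordinary $k$-means, then the simplex minimizes $D$.
\end{theorem}

\begin{remark}\label{rem:gap}
\citet{hwf} assert \eqref{limit} for ordinary $k$-means for all $K$ and $\tau>K$. The proof of
their Lemma 1 supposes that $D$ has a unique minimizer, and identifies it with the simplex by
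checking that the gradient vanishes there. This does not establish minimality. For example,
when $K\ge3$ the same symmetry makes a positive multiple of $(-\nu_1,\dots,-\nu_K)$
stationary, and that configuration has a larger error. Their argument therefore gives
\eqref{limit} provided that the simplex is the only minimizer of $D$. Case (d) contains this
conditional statement, and cases (a) and (b) verify its hypothesis.
\end{remark}

\begin{remark}\label{rem:tarpey}
The gap cannot be bypassed. Every $\tau>K$ occurs in \eqref{cond}: take $L=1$, $q_n=1/2$ and
$p_n=1/2+\sqrt{K\tau/(4n)}$. If \eqref{limit} holds for ordinary $k$-means for every $\tau>K$,
then the converse gives $D(\lambda\nu_1,\dots,\lambda\nu_K)\le D(\xi)$ for all $\xi$ and all
$m>0$. Letting $m\to0$ yields Tarpey's conjecture for $K$ points.
\end{remark}

\subsection{Spectral embedding}

Let $\Wass$ denote the quadratic Wasserstein distance. Convergence in $\Wass$ means weak
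convergence together with convergence of second moments.

\begin{proposition}\label{prop:embed}
Under \eqref{cond}, there are random orthogonal matrices $\mathcal O$ such that, with
$y_i=\sqrt{n\tau/K}\,\mathcal O(U_i-\bar U)$, the empirical law of the pairs $(c_i,y_i)$
converges to the law of $(C,Y)$ in $\Wass$, in probability.
\end{proposition}

\begin{remark}
This takes the place of Proposition 3 and Lemmas 2--9 of \citet{hwf}. We construct approximate
eigenvectors explicitly, and one count of walks gives both their law and the eigenvalue
equation. No resolvent, semicircle law, outlier theorem, leave-out argument or Berry--Esseen
bound is needed. The proof also covers random community sizes directly.
\end{remark}

\subsection{Optimal $k$-means centers of the limiting mixture}

\begin{proposition}\label{prop:free}
If $K=2$, or if $m$ is large enough in terms of $K$, then the simplex is the only minimizer
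of $D$.
\end{proposition}

\begin{proposition}\label{prop:equal}
For all $K\ge2$ and $m>0$, the simplex is the only minimizer of $D$ subject to
$\|\xi_1\|=\dots=\|\xi_K\|$.
\end{proposition}

\begin{remark}
Two centers for a two-component mixture have been studied before \citep{ys,ycj}; we include a
proof for completeness. Proposition \ref{prop:equal} is used only for (c) and (d). Its proof
takes from \citet{mulgund} the addition of a common Gaussian coordinate and the function $F$
of Section \ref{sec:equal}. Our Lemma \ref{lem:poly} is his variational bound with general
thresholds. He obtains that bound from a product inequality of \citet{mnt}, while we derive it
from Pr\'ekopa's theorem. The step that handles the mixture is an interpolation argument based
on $F'''>0$.
\end{remark}

\section{Conclusions and Discussions}

The Gaussian mixture limit of the spectral embedding follows from a norm bound and a count of
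walks. What remains of the theorem of \citet{hwf} is a finite-dimensional question about $D$.
We leave two problems open.
\begin{itemize}
\item For $K\ge3$ and $K<\tau<\tau_0(K)$, does every minimizer of $D$ have centers of equal
norm? A positive answer would prove the original statement in full, and with it Tarpey's
conjecture. We know of no counterexample.
\item Like the original analysis, ours concerns global minimizers. Which initializations lead
Lloyd's algorithm to the same error?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Au(2023)]{au} Au, B. (2023). BBP phenomena for deformed random band matrices.
arXiv:2304.13047.
\bibitem[Bayati et al.(2015)]{blm} Bayati, M., Lelarge, M. and Montanari, A. (2015).
Universality in polytope phase transitions and message passing algorithms.
\emph{Ann. Appl. Probab.} 25, 753--822.
\bibitem[Chen and Kunisky(2025)]{ck} Chen, S. and Kunisky, D. (2025). Universal entrywise
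eigenvector fluctuations in delocalized spiked matrix models and asymptotics of rounded
spectral algorithms. arXiv:2512.11785.
\bibitem[Geng et al.(2026)]{ghlz} Geng, R., He, Z., Liu, D.-Z. and Zou, G. (2026). BBP
transition for deformed inhomogeneous random matrices. arXiv:2610.24796.
\bibitem[Gou and Long(2026)]{gl} Gou, Y. and Long, C. (2026). The optimal three-point
quantizer of the standard Gaussian. arXiv:2611.36858.
\bibitem[Hopkins and Steurer(2017)]{hs} Hopkins, S. B. and Steurer, D. (2017). Efficient
Bayesian estimation from few samples: community detection and related problems.
\emph{Proc. FOCS}.
\bibitem[Huang et al.(2020)]{hwf} Huang, S., Weng, H. and Feng, Y. (2020). Spectral clustering
via adaptive layer aggregation for multi-layer networks. arXiv:2012.04646.
\bibitem[Jin et al.(2026)]{jltw} Jin, J., Li, J., Tan, H. and Wang, J. (2026). A proof and some
consequences of the spherical cap conjecture. arXiv:2612.06442.
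\bibitem[Jones and Pesenti(2024)]{jp} Jones, C. and Pesenti, L. (2024). Fourier analysis of
iterative algorithms. arXiv:2404.07881.
\bibitem[Lata{\l}a et al.(2018)]{lvy} Lata{\l}a, R., van Handel, R. and Youssef, P. (2018). The
dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214,
1031--1080. arXiv:1711.00807.
\bibitem[Lebeau et al.(2024)]{lcc} Lebeau, H., Chatelain, F. and Couillet, R. (2024).
Asymptotic Gaussian fluctuations of eigenvectors in spectral clustering. arXiv:2402.12302.
\bibitem[Massouli\'e(2014)]{massoulie} Massouli\'e, L. (2014). Community detection thresholds
and the weak Ramanujan property. \emph{Proc. STOC}.
\bibitem[Milman et al.(2026)]{mnt} Milman, E., Nakamura, S. and Tsuji, H. (2026). The Gaussian
conjugate Rogers--Shephard inequality. arXiv:2602.07981.
\bibitem[Mulgund(2026)]{mulgund} Mulgund, A. (2026). Stochastic domination of Gaussian maxima:
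a resolution of the weak simplex conjecture. arXiv:2607.14087.
\bibitem[Pollard(1982)]{pollard} Pollard, D. (1982). Quantization and the method of $k$-means.
\emph{IEEE Trans. Inform. Theory} 28, 199--205.
\bibitem[Pr\'ekopa(1973)]{prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and
functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\bibitem[Sampford(1953)]{sampford} Sampford, M. R. (1953). Some inequalities on Mill's ratio
and related functions. \emph{Ann. Math. Statist.} 24, 130--132.
\bibitem[Sodin(2007)]{sodin} Sodin, S. (2007). Random matrices, nonbacktracking walks, and
orthogonal polynomials. \emph{J. Math. Phys.} 48, 123503.
\bibitem[Tarpey(1998)]{tarpey} Tarpey, T. (1998). Self-consistent patterns for symmetric
multivariate distributions. \emph{J. Classification} 15, 57--79.
\bibitem[Yamamoto and Shinozaki(2000)]{ys} Yamamoto, W. and Shinozaki, N. (2000). On uniqueness
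of two principal points for univariate location mixtures. \emph{Statist. Probab. Lett.} 46,
33--42.
\bibitem[Yan et al.(2011)]{ycj} Yan, D., Chen, A. and Jordan, M. I. (2011). Cluster forests.
arXiv:1104.2930.
\end{thebibliography}

\section{Appendix}

\subsection{Organization}

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:thm} deduces Theorem \ref{thm}
from the three propositions, which are proved in Sections \ref{sec:embed}--\ref{sec:equal}.

\subsection{Notations and Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|M\|_n=\|M\|_F/\sqrt n$ for a
matrix with $n$ rows. The standard normal density and distribution function are $\phi$ and
$\Phi$, and $G$ is a standard Gaussian vector in $\R^K$, independent of $C$. We realize $Y$ as
the projection of $me_C+G$ on $\cH$. We use three published results.
\begin{enumerate}
\item[(F1)] \citep[Theorem 4.8]{lvy} Let $M$ be a symmetric $n\times n$ matrix with independent
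centered entries on and above the diagonal, with $\sum_jEM_{ij}^2\le\sigma^2$ and
$|M_{ij}|\le\sigma_*$. For a universal constant $C_0$ and all integers $p\ge1$,
\[
(E\,\mathrm{tr}\,M^{2p})^{1/(2p)}\le2\sigma n^{1/(2p)}+C_0\sqrt p\,\sigma_*n^{1/p}.
\]
\item[(F2)] \citep{prekopa} Marginals of an integrable log-concave function are log-concave.
\item[(F3)] \citep{sampford} The function $h=\phi/\Phi$ satisfies $-1<h'<0$ and $h''>0$.
\end{enumerate}
The last two are needed only for Proposition \ref{prop:equal}.

Let $N_\xi(y)$ be the least index of a center nearest to $y$. The sets $\{N_\xi=k\}$ are the
\emph{cells} of $\xi$. Since $Y$ has a positive density on $\cH$, adding a new center in $\cH$
strictly lowers $D$. Hence all cells of an unconstrained minimizer have positive probability.
Its centers are therefore distinct and satisfy
\begin{equation}\label{centroid}
\xi_k=E[Y\mid N_\xi(Y)=k]\in\cH,\qquad k\in[K].
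\end{equation}
The cells of the simplex are the sets $\{\arg\max_jy_j=k\}$. By symmetry their conditional
means are $\lambda\nu_k$, so the simplex also satisfies \eqref{centroid}.

\subsection{Proof of Theorem \ref{thm}}\label{sec:thm}

The posterior probability of $C=k$ is proportional to $e^{mY_k}$. Thus $\arg\max_kY_k$ is the
Bayes classifier, and it is unique up to null sets. Given $C=K$, it is correct when
$a_i=m+G_K-G_i\ge0$ for all $i<K$. These variables have the law stated in the theorem, so
the Bayes error is
\[
\cE(\tau)=\pr\Big(\max_{i<K}G_i-G_K>m\Big).
\]
This is strictly decreasing in $m$.

We pass to the limit in $k$-means as in \citet{pollard}. Both versions of $k$-means may be
applied to the points $y_i$ in place of $U_i$, and the constraint then says that the centers
have equal norms. Every subsequence has a further subsequence on which
Proposition \ref{prop:embed} holds almost surely. We work on such a subsequence and fix an outcome.

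The function $y\mapsto\min_k\|y-\xi_k\|$ is $1$-Lipschitz, so
\[
\sup_\xi\bigg|\Big(\frac1n\sum_i\min_k\|y_i-\xi_k\|^2\Big)^{1/2}-D(\xi)^{1/2}\bigg|\to0.
\]
The estimated centers therefore form a minimizing sequence for $D$ over the admissible set.
This sequence is bounded. Indeed, if all centers escaped to infinity along a subsequence, then
$D$ would diverge. If only some escaped, which is possible only without the constraint, then
by Fatou's lemma fewer than $K$ centers would attain the infimum of $D$.

Any limit point $\xi$ is thus a minimizer over the admissible set. Its centers are distinct
points of $\cH$, by Section \ref{sec:pre} or Proposition \ref{prop:equal}, so $Y$ lies on a
bisector with probability zero. Along a subsequence on which the centers tend to $\xi$, weak
convergence gives
\[
r(\hat c)\to R(\xi):=\min_\delta\pr\big(\delta(N_\xi(Y))\ne C\big).
\]
In cases (a)--(d), Propositions \ref{prop:free} and \ref{prop:equal} show that $\xi$ is the
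simplex, so $R(\xi)=\cE(\tau)$. Hence $r(\hat c)\to\cE(\tau)$ in probability, and
\eqref{limit} follows because $0\le r\le1$.

For the converse, $R(\xi)\ge\cE(\tau)$, with equality only if the cells of $\xi$ are the Bayes
cells. By \eqref{centroid}, equality forces $\xi$ to be the simplex. If the simplex is not a
minimizer, then $\liminf r(\hat c)>\cE(\tau)$ almost surely along our subsequence, and Fatou's
lemma contradicts \eqref{limit}. \qed

\subsection{Proof of Proposition \ref{prop:embed}}\label{sec:embed}

By conditioning, it suffices to treat deterministic labels whose proportions tend to $1/K$.
Identify $\cH$ isometrically with $\R^{K-1}$. Let $X\in\R^{n\times(K-1)}$ have rows
$x_i=\sqrt K\nu_{c_i}$, so that $\ip{x_i}{x_j}=K1(c_i=c_j)-1$ and $X^TX/n\to I$. With
$d^2=n[v_p+(K-1)v_q]/K$ and $W=(A-EA)/d$, we have exactly
\[
B:=\frac Ad=W+\frac{\kappa_n}n1_n1_n^T+\frac{\theta_n}nXX^T,
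\]
where
\[
\kappa_n=\frac n{Kd}\sum_\ell w_\ell\big[p_n^{(\ell)}+(K-1)q_n^{(\ell)}\big]\ge d,\qquad
\theta_n=\sqrt{\tau_n/K}\to\theta:=\sqrt{\tau/K}>1.
\]
By \eqref{cond},
\begin{equation}\label{entries}
|W_{ij}|\le1/d,\qquad nEW_{ij}^2\to1\text{ uniformly in }i,j,\qquad d^2/\log n\to\infty.
\end{equation}
Taking $\log n\ll p\ll d^2$ in (F1) and applying Markov's inequality gives $\|W\|\le2+o_p(1)$.

\medskip\noindent\emph{Approximate eigenvectors.}
Put $V_{-1}=0$ and $V_0=X$. For $j\ge1$, let $V_j$ have rows
\[
V_j(i)=\sum_{\substack{i_1,\dots,i_j:\\ i,i_1,\dots,i_j\text{ distinct}}}
W_{ii_1}W_{i_1i_2}\cdots W_{i_{j-1}i_j}\,x_{i_j}.
\]
Set $V=\sum_{j=0}^s\theta^{-j}V_j$ and $z=\theta+\theta^{-1}>2$. For fixed $s$,
Lemma \ref{lem:paths}(ii) below gives
\[
WV+\theta X-zV=\theta^{-s}V_{s+1}-\theta^{-s-1}V_s+o_p(1)\quad\text{in }\|\cdot\|_n.
\]
By Lemma \ref{lem:paths}(i), the right side has norm at most $2\sqrt K\theta^{-s}+o_p(1)$, and
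the empirical law of $(c_i,V(i))$ tends to that of
$(C,\sqrt K\nu_C+\sum_{j=1}^s\theta^{-j}Z_j)$. Now let $s=s_n\to\infty$ slowly enough. Since
$\sum_{j\ge1}\theta^{-2j}=1/(\theta^2-1)$ and $m^2=K(\theta^2-1)$, we obtain, in probability,
\begin{equation}\label{approx}
\|WV+\theta X-zV\|_n\to0,\qquad
\frac1n\sum_i\delta_{(c_i,V(i))}\to\text{law of }\Big(C,\frac Y{\sqrt{\theta^2-1}}\Big)
\text{ in }\Wass.
\end{equation}
The column means of $V$ tend to zero. Subtracting them preserves \eqref{approx}, so we may
assume that $1_n^TV=0$. By \eqref{approx}, $X^TV/n\to I$ and
$V^TV/n\to(1-\theta^{-2})^{-1}I$. In particular $\|BV-zV\|_n=o_p(1)$.

\medskip\noindent\emph{The leading eigenspace.}
Since $B-W$ has rank at most $K$, at most $K$ eigenvalues of $B$ exceed $\|W\|$ in magnitude.
So the projection $\Pi=I-UU^T$, which commutes with $B$, satisfies $\|\Pi B\|\le\|W\|$. It
follows that
\begin{align*}
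(z-\|W\|)\,\|\Pi V\|_n&\le\|BV-zV\|_n=o_p(1),\\
\kappa_n\|\Pi1_n\|_n&=\big\|\Pi(B-W-\theta_nXX^T/n)1_n\big\|_n=O_p(1).
\end{align*}
Hence the $n\times K$ matrix $T=n^{-1/2}(1_n,\sqrt{1-\theta^{-2}}\,V)$ satisfies
$\|T-UU^TT\|_F=o_p(1)$ and $T^TT=I+o_p(1)$. The square matrix $U^TT$ is therefore within
$o_p(1)$ of an orthogonal matrix $O$, and
\[
\big\|\theta\sqrt n\,UO-(\theta1_n,\sqrt{\theta^2-1}\,V)\big\|_n=o_p(1).
\]
Subtracting the column means removes $\theta1_n$ and does not increase this norm. The
proposition now follows from \eqref{approx}, after rotating $\{0\}\times\R^{K-1}$ onto $\cH$. \qed

\begin{lemma}\label{lem:paths}
Let $Z_1,Z_2,\dots$ be independent copies of $Z$, independent of $C$. For fixed $s\ge1$ and
$j\ge0$, the following hold in probability.
\begin{enumerate}
\item[(i)] The empirical law of $(c_i,V_1(i),\dots,V_s(i))$ tends in $\Wass$ to the law of
$(C,Z_1,\dots,Z_s)$.
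\item[(ii)] $\|WV_j-V_{j+1}-V_{j-1}\|_n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use the same count. Consider a family of walks, fixed in number and length, each
starting at one of at most two prescribed roots. Suppose that their union has $N_e$ distinct
edges, loops included, and $N_v$ vertices other than the roots. Each such vertex is first
reached through its own edge. So $N_v\le N_e$, with equality only for a forest with one root in
each tree. There are $O(n^{N_v})$ families of a given shape. The product of the entries of $W$
along the walks has mean zero if some edge is used only once. Otherwise, by \eqref{entries},
its mean is $O(n^{-N_e})$, with an extra factor $1/d$ if some edge is used more than twice.
The $x_i$ are bounded. Therefore \emph{only forests with one root in each tree and with every
edge used exactly twice contribute to a limiting moment}, uniformly in the roots.

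(i) Expand a mixed moment of the coordinates of $V_1(i),\dots,V_s(i),V_1(i'),\dots,V_s(i')$,
where $i\ne i'$. In a tree, a self-avoiding path from the root always moves away from it. Each
edge at a root is used by exactly two paths, and no other path enters the branch below that
edge. As every edge is used twice, these two paths coincide. So the paths form identical pairs,
and different pairs meet only at a root. Summed over its vertices, a pair that carries the
coordinates $a$ and $b$ contributes
\[
\frac1n\sum_vx_{va}x_{vb}+o(1)=1(a=b)+o(1).
\]
The limiting moment is thus the number of pairings in which partners have the same root, length
and coordinate. This is Wick's formula for independent standard Gaussians. In each community,
every empirical moment therefore has a mean that tends to the Gaussian moment and a variance
that tends to zero. Gaussian laws are determined by their moments, so (i) follows.

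(ii) For $j=0$ the difference has rows $W_{ii}x_i=O(1/d)$. For $j\ge1$, row $i$ of $WV_j$ is a
sum over walks $i,i_0,\dots,i_j$ with $i_0,\dots,i_j$ distinct. The walks that never revisit $i$
give $V_{j+1}(i)$. Those with $i_1=i$ give $V_{j-1}(i)\sum_{i_0}W_{ii_0}^2$, less the terms in
which $i_0\in\{i_1,\dots,i_j\}$. Each subtracted term, and each remaining walk, contains a loop,
a cycle or an edge used three times. By the count, their total has second moment $o(1)$,
uniformly in $i$. Finally, \eqref{entries} and Bernstein's inequality give
$\pr(|\sum_vW_{iv}^2-1|>\epsilon)\le2e^{-c_\epsilon d^2}$ for large $n$, with $c_\epsilon>0$.
Hence $\max_i|\sum_vW_{iv}^2-1|=o_p(1)$. Since $\|V_{j-1}\|_n=O_p(1)$, this proves (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:free}}\label{sec:free}

Minimizers exist, because minimizing sequences are bounded as in Section \ref{sec:thm}.

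\medskip\noindent\emph{Two communities.}
Identify $\cH$ with $\R$, so that $Y$ is an equal mixture of $\mathcal N(\pm\mu,1)$ with
$\mu=m/\sqrt2$. Let $f$ be the density of $|Y|$ and let $S(t)=\pr(|Y|>t)$. The function
$(\log f)'(t)=\mu\tanh(\mu t)-t$ is concave on $[0,\infty)$, vanishes at $0$ and tends to
$-\infty$. So it is nonnegative on some $[0,t_0]$ and decreasing on $[t_0,\infty)$. The hazard
$\eta=f/S$ increases on the first interval because $f$ does. It increases on the second because
$1/\eta(t)=\int_0^\infty f(t+v)/f(t)\,dv$.

Let $b\pm\rho$ be optimal centers, with $\rho>0$ and, by symmetry, $b\ge0$. Then
\[
D=EY^2+b^2+\rho^2-2\rho E|Y-b|,\qquad E|Y-b|=E\max(|Y|,b)=b+\int_b^\infty S.
\]
Setting the two derivatives to zero gives $\rho=b+\int_b^\infty S$ and $b=\rho(1-S(b))$, whence
\[
bS(b)=(1-S(b))\int_b^\infty S.
\]
If $b>0$, then $1-S(b)=\int_0^b\eta S<b\,\eta(b)$ and
$\int_b^\infty S=\int_b^\infty f/\eta\le S(b)/\eta(b)$, a contradiction. So $b=0$, and
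\eqref{centroid} identifies the simplex.

\medskip\noindent\emph{Large $m$.}
We work with $Y/m=\nu_C+Z/m$, and constants may depend on $K$. The centers $\nu_k$ have objective
at most $K/m^2$. By the triangle inequality, any minimizer $\xi$ satisfies
$E\min_k\|\nu_C-\xi_k\|^2\le4K/m^2$. For large $m$ it therefore belongs, after relabeling, to
\[
\mathcal B=\{\xi\in\cH^K:\|\xi_k-\nu_k\|\le1/10\text{ for all }k\}.
\]
For $\xi\in\mathcal B$, cell $k$ contains the ball of radius $1/2$ about $\nu_k$, and so has
probability at least $1/(2K)$ for large $m$. Outside these $K$ balls the density of $Y/m$ is at
most $\epsilon_me^{-\|y\|}$, where $\epsilon_m\to0$.

Let $\xi,\xi'\in\mathcal B$ be at distance $\Delta$. A point $y$ with $N_\xi(y)\ne N_{\xi'}(y)$
lies outside the balls, and within $O(\Delta(1+\|y\|))$ of a bisector of $\xi$. The integral of
$(1+\|y\|)e^{-\|y\|}$ over such points is $O(\Delta)$, as one sees by summing over shells of unit
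width. So the probabilities and first moments of the cells change by $O(\epsilon_m\Delta)$, and
so do their conditional means. For large $m$, the equations \eqref{centroid} for $Y/m$ thus have
at most one solution in $\mathcal B$. The tuple $(\lambda\nu_k/m)_k$ is a solution, and it lies in
$\mathcal B$ because $\lambda/m\to1$. \qed

\subsection{Proof of Proposition \ref{prop:equal}}\label{sec:equal}

We will show that for $\zeta_1,\dots,\zeta_K\in\cH$ with $\|\zeta_k\|^2\le1-1/K$,
\begin{equation}\label{width}
E\max_k\ip{\zeta_k}Y\le E\max_kY_k,
\end{equation}
with equality only if $\zeta$ is a permutation of $(\nu_1,\dots,\nu_K)$. This suffices. Indeed,
if $\|\xi_k\|=\rho\sqrt{1-1/K}$ for all $k$, write the projection of $\xi_k$ on $\cH$ as
$\rho\zeta_k$. Then \eqref{width} gives
\[
D(\xi)\ge E\|Y\|^2+(1-1/K)(\rho^2-2\rho\lambda)\ge E\|Y\|^2-(1-1/K)\lambda^2,
\]
with equality throughout exactly at the simplex.

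Let $h=\phi/\Phi$ and $g(s)=s+h(s)=E[s-G_1\mid G_1\le s]$. Then $g$ is an increasing bijection
from $\R$ onto $(0,\infty)$. Define $F$ on $(0,\infty)$ by
\[
F(g(s))=\log\Phi(s)+h(s)^2/2.
\]
Differentiation gives $F'(g(s))=h(s)$ and $F''(g(s))=h'(s)/(1+h'(s))$. By (F3), $F'>0$, $F''<0$ and
$F'''>0$. Also $F(\infty)=0$, so $F<0$.

Put $u_k=\zeta_k+1_K/K$, so that $\sum_cu_{kc}=1$ and $\|u_k\|\le1$, and let
$M=\max_k\ip{u_k}{me_C+G}$. Then $EM=E\max_k\ip{\zeta_k}Y+m/K$. Fix $t\in\R$ and set
\[
\beta=g(t)-g(t-m)>0,\qquad f(v)=F(g(t)-\beta v),\quad -1\le v\le1.
\]
Let $x^{(c)}\in\R^K$ have coordinate $c$ equal to $h(t-m)$ and all other coordinates equal to
$h(t)$. Given $C=c$, the event $M\le t$ says that $\ip{u_k}{G+x^{(c)}}\le g(t)-\beta u_{kc}$ for
all $k$. These thresholds are at least $g(t-m)>0$. Jensen's inequality over $c$ and
Lemma \ref{lem:poly} below give
\begin{equation}\label{avg}
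\log\pr(M\le t)\ge\frac1K\sum_k\sum_cf(u_{kc})-\frac{(K-1)h(t)^2+h(t-m)^2}2.
\end{equation}

Let $P(v)=P_0+P_1v+P_2v^2$ be the quadratic with $P(0)=f(0)$, $P'(0)=f'(0)$ and $P(1)=f(1)$. Since
$f$ is concave, $P_2\le0$. Since $f'''<0$, the interpolation remainder satisfies
\[
f(v)-P(v)=\tfrac16f'''(v_*)\,v^2(v-1)\ge0
\]
for some $v_*\in[-1,1]$, with equality only for $v\in\{0,1\}$. Hence, for every $k$,
\[
\sum_cf(u_{kc})\ge KP_0+P_1+P_2\|u_k\|^2\ge(K-1)f(0)+f(1)=(K-1)F(g(t))+F(g(t-m)).
\]
Substituting in \eqref{avg} and using the definition of $F$, we get
\[
\pr(M\le t)\ge\Phi(t)^{K-1}\Phi(t-m)=\pr\Big(\max_k(me_C+G)_k\le t\Big).
\]
Integrating the difference over $t$ proves \eqref{width}. The inequality is strict for every $t$
unless all $u_{kc}\in\{0,1\}$, that is, unless each $\zeta_k$ is one of $\nu_1,\dots,\nu_K$. If
some $\nu_c$ is then missing, \eqref{width} is again strict, because $Y_c$ is the unique largest
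coordinate with positive probability. \qed

\begin{lemma}\label{lem:poly}
Let $u_k\in\R^K$ with $0<\|u_k\|\le1$, and let $b_k>0$, for $k\in[K]$. For every $x\in\R^K$,
\[
\log\pr\big(\ip{u_k}{G+x}\le b_k\text{ for all }k\big)\ge\sum_kF(b_k)-\|x\|^2/2.
\]
\end{lemma}

\begin{proof}
Normalizing the $u_k$ shrinks the event, and deleting a redundant constraint increases the right
side. So we may assume that the $u_k$ are distinct unit vectors. For $t\ge0$, put
$Q_t=\{y:\ip{u_k}y\le b_k+t\text{ for all }k\}$ and
\[
\psi(t,x)=\log E\big[e^{\ip xG}1(G\in Q_t)\big]=\log\pr(G+x\in Q_t)+\|x\|^2/2.
\]
This function is continuously differentiable, and strictly convex in $x$. It tends to infinity
with $\|x\|$, uniformly in $t$, because $Q_0$ contains a ball about the origin. Let $x_t$ be its
minimizer in $x$ and put $\psi_*(t)=\psi(t,x_t)$. We must show that $\psi_*(0)\ge\sum_kF(b_k)$.

Since $\nabla_x\psi(t,x_t)=0$, the law of $G+x_t$ conditioned to lie in $Q_t$ has mean zero. Let
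$f_k$ be its marginal density in the direction $u_k$. Increasing $t$ moves each facet outward at
unit speed, so the envelope theorem gives $\psi_*'(t)=\sum_kf_k(b_k+t)$, where the values are left
limits. We claim that
\begin{equation}\label{facet}
f_k(b)\le F'(b),\qquad b=b_k+t.
\end{equation}
Write $b=g(s)$ and let $f_0(v)=\phi(v-h(s))/\Phi(s)$ for $v\le b$. This is a density with mean
zero, and $f_0(b)=h(s)=F'(b)$. By (F2), $f_k/\phi$ is log-concave, and hence so is $f_k/f_0$ on
$(-\infty,b]$. If \eqref{facet} failed, $\{f_k>f_0\}$ would be an interval with endpoints $v_0<b$.
Here $v_0$ is finite, since both densities have mass one. Then
$\int(v-v_0)(f_k-f_0)(v)\,dv>0$, which is impossible for two densities with the same mean. This
proves \eqref{facet}.

Finally, $Q_t$ contains the centered ball of radius $t$, so by symmetry
$\psi_*(t)\ge\log\pr(\|G\|\le t)$, which tends to $0$ as $t\to\infty$. Integrating \eqref{facet}
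gives $\psi_*(0)\ge-\sum_k\int_{b_k}^\infty F'=\sum_kF(b_k)$.
\end{proof}

\end{document}
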